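# The Exact Price of Ignoring Stationarity in Random Process Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tschannen and Bölcskei showed that thresholding-based subspace clustering misranks observations of stationary processes with probability bounded away from zero. They suggested that Euclidean methods can be far from optimal more generally. We determine how far their lower bound can be extended. For $N$ independent length-$M$ observations of two Gaussian processes with power spectral densities $1\pm\delta\varphi$, we find the sharp threshold for correct clustering over all algorithms that use only inner products of observations. For $N\log N\ll M^2$ it is $N\delta^4=4\log N$, however long the observations are. For $N\log N\gg M^2$ it is $M\delta^2=4\log N$. In between, it is given by a free Fisher information determined by the distribution of the values of $\varphi$. A polynomial-time algorithm attains the threshold in all three regimes.

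## I. Introduction

Suppose that $N$ recordings of length $M$ are to be grouped according to the stationary process that produced them. One can compare their estimated power spectral densities (PSDs), as the NNPC and KM algorithms of Tschannen and Bölcskei [1] do. One can also treat the recordings as points in $\mathbb R^M$ and apply a general-purpose clustering method.

Proposition 1 of [1] is a lower bound for one method of the second kind, thresholding-based subspace clustering (TSC) [2]. For overlapping PSDs, an inner product across clusters exceeds one within a cluster, in absolute value, with probability bounded away from zero. This concerns a single comparison made by a single algorithm. It leaves open whether a better use of the inner products removes the loss.

*Contributions.* We prove a lower bound for every algorithm that depends on the data only through their Gram matrix, and we show that it is sharp, including its constant. Such algorithms need $N$ of order $M^2/\log M$ observations to reach, even up to a constant factor, the separation at which KM succeeds. At that scale their efficiency is an explicit function $\rho<1$.

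The lower bound has two parts. A planting argument shows that correct clustering is impossible when a certain posterior mean has small norm. Integration by parts over a data-dependent subgroup of the rotation group then bounds that norm sharply.

*Relation to prior work.* Ndaoud [3] found the sharp recovery threshold for two Gaussians that differ in their means. For components that differ in covariance, particular kernel methods are analyzed in [4], [5]. We know of no earlier sharp recovery threshold for the present problem. When $M\gg N^3$, the value $N\delta^4=4\log N$ can be anticipated from Gaussian approximation of Wishart matrices [6] and results on weighted block models [7].

The function $1-\rho$ is known as the optimal error for denoising a rotationally invariant matrix in additive Wigner noise [8]–[10]; see [11] for matrix sensing. Our likelihood is not of that form, and we prove the required bound directly. A converse governed by the posterior mean of a Haar rotation appears in [12], for database matching. Our algorithm takes its semidefinite initialization from Guédon and Vershynin [13] and its eigenvalue denoising from [8], [14].

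*Notation.* $\|\cdot\|$ is the spectral norm, $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$ are the Frobenius norm and inner product, and $[A,B]=AB-BA$. "W.h.p." means with probability tending to one, and $o_P,O_P$ denote orders in probability. Constants $C$ do not depend on $M$, $N$ or $\delta$.

## II. Formal problem statement and algorithm

Fix a real, even, absolutely summable sequence $t[m]$ with $t[0]=0$ and $\sum_m t[m]^2=1$. Put $\varphi(f)=\sum_m t[m]e^{-\mathrm i2\pi fm}$ and $b=\sup|\varphi|$. The two generative models are zero-mean stationary Gaussian processes with unit-power PSDs $1\pm\alpha\varphi$, where $0<\alpha\le1/b$. Their distance in the sense of [1] is $d=\alpha\|\varphi\|_{L^1}$.

The processes are observed in white Gaussian noise of fixed variance $\sigma^2$. As in [1, Prop. 1], the observations are independent and have no missing entries. The labels $z_i\in\{\pm1\}$ are independent and uniform. After division by $\sqrt{1+\sigma^2}$, the observations satisfy
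$$x_i\mid z_i\sim\mathcal N(0,\Sigma_{z_i}),\qquad \Sigma_z=I+z\delta T,\qquad \delta=\frac{\alpha}{1+\sigma^2},\tag{1}$$
where $T_{uv}=t[u-v]$. We have $\operatorname{tr}T=0$, $\|T\|\le b$ and $\|T\|_F^2\le M$. By Szegő's theorem, the empirical eigenvalue distribution of $T$ converges to the law $\mu$ of $\varphi(f)$ for $f$ uniform on $[0,1)$. In particular, $\|T\|_F^2/M\to1$.

**Definition 1.** An algorithm is *Euclidean* if its output $\hat z$ is a possibly randomized function of the Gram matrix $(x_i^\top x_j)_{i,j}$. It may know $M,\varphi,\alpha,\sigma$ and use unlimited computation. It *succeeds* if $\hat z=\pm z$.

This class includes TSC, sparse subspace clustering, $k$-means, Euclidean linkage methods, and spectral clustering with any radial or inner-product kernel. It also includes the following algorithm. Write $\Psi_i=x_ix_i^\top-I$.

**Denoised quadratic clustering (DQC).** The parameters are integers $J,K,n$.

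**Step 1:** Compute vectors in $\mathbb R^M$ with the given Gram matrix. They are a common orthogonal transform of the $x_i$, which does not affect the labels computed below. Split the indices into $J$ nearly equal folds. For each fold, fix $n$ training indices outside it and perform Steps 2–4.

**Step 2:** On the training indices, maximize $\sum_{i\ne j}\langle\Psi_i,\Psi_j\rangle Z_{ij}$ subject to $Z\succeq0$ and $Z_{ii}=1$. Let $\tilde z$ be the signs of a uniformly chosen row of the maximizer.

**Step 3:** Let $\lambda_1,\dots,\lambda_M$ be the eigenvalues of $\tilde Y=(nM)^{-1/2}\sum_i\tilde z_i\Psi_i$. Over functions $h(\lambda)=\sum_{j=0}^Kc_j(\arctan\lambda)^j$ with $|c_j|\le K$, minimize
$$\mathcal R(h)=\frac1M\sum_u\big(h(\lambda_u)^2-2\lambda_uh(\lambda_u)\big)+\frac2{M^2}\sum_{u,v}\frac{h(\lambda_u)-h(\lambda_v)}{\lambda_u-\lambda_v},$$
reading the quotient as $h'$ at equal arguments. Set $A=h(\tilde Y)$. The *linear variant* sets $A=\tilde Y$ instead.

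**Step 4:** Give each index $i$ in the fold the label $\operatorname{sgn}\langle A,\Psi_i\rangle$.

**Step 5:** Run Step 2 on all $N$ observations. Flip the labels of each fold that disagrees with this labeling on most of its indices.

Both optimization problems are convex and need only be solved approximately, so DQC runs in polynomial time.

## III. Analytical performance results

We consider sequences with
$$N\to\infty,\qquad M/\log N\to\infty,\qquad N\delta^2/M\to\gamma\in[0,\infty].\tag{2}$$
For $0<\gamma<\infty$, let $\nu_\gamma$ be the density of the free additive convolution of the standard semicircle law with the law of $\sqrt\gamma\,\varphi(f)$. Its Stieltjes transform solves
$$m(\zeta)=\int_0^1\frac{df}{\sqrt\gamma\,\varphi(f)-\zeta-m(\zeta)},\qquad \operatorname{Im}\zeta>0.$$
Define
$$\rho(\gamma)=1-\frac1\gamma\Big(1-\frac{4\pi^2}3\int\nu_\gamma(u)^3\,du\Big),\qquad\rho(\infty)=1.$$
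The quantity $\frac{4\pi^2}3\int\nu_\gamma^3$ is Voiculescu's free Fisher information [15]. The deciding parameter is
$$\kappa=\lim\frac{\mathcal E}{\log N},\qquad
\mathcal E=\begin{cases}N\delta^4/4,&\gamma=0,\\ \rho(\gamma)\,M\delta^2/4,&0<\gamma\le\infty.\end{cases}\tag{3}$$

**Theorem 1.** *Assume (2) and (3) with $0<\kappa<1$. The success probability of every Euclidean algorithm tends to zero.*

**Theorem 2.** *Assume (2) and (3) with $1<\kappa<\infty$. There are constants $J,K$ for which DQC succeeds w.h.p. Here $n=N-\lceil N/J\rceil$ if $\gamma<\infty$, $n=\lceil JM/\delta^2\rceil$ if $\gamma=\infty$, and the linear variant is used if $\gamma=0$.*

The proofs are in Appendix A. A Euclidean algorithm can lower $\delta$ by adding white noise after Step 1 and rescaling. Impossibility therefore extends to all smaller $\delta$, and achievability to all larger $\delta$.

**Proposition 1.** *For $0<\gamma<\infty$ we have $\gamma/(1+\gamma)\le\rho(\gamma)<1$. The first inequality is strict unless $\mu$ is the semicircle law.*

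The factor $\gamma/(1+\gamma)$ is the analogue of the one governing mixtures with unknown means [3]. Except for semicircular $\mu$, that analogy thus gives the wrong constant.

The theorems concern two clusters whose average PSD is flat. We make no claim about the boundary case $\kappa=1$, other average PSDs, or missing entries.

## IV. Comparison with PSD-based clustering and TSC

Let $\beta=\lim N\log N/M^2$. Substituting in (3) gives the following thresholds.

| Regime | Threshold for Euclidean algorithms |
|---|---|
| $\beta=0$ | $N\delta^4=4\log N$ |
| $0<\beta<\infty$ | $c\,\rho(4c\beta)=1$, where $M\delta^2=4c\log N$ |
| $\beta=\infty$ | $M\delta^2=4\log N$ |

The non-Euclidean rule $\operatorname{sgn}\langle T,\Psi_i\rangle$ succeeds whenever $M\delta^2=4c\log N$ with $c>1$, by (7) below. Euclidean algorithms match this constant only when $\beta=\infty$.

Next consider KM, which does not know $\varphi$. With a sufficiently long fixed Bartlett window, the bias term $\mu_{\max}$ of [1] is at most $d/4$ for large $M$, because $t$ is absolutely summable. By [1, Thm. 2], KM then succeeds with probability at least $1-6N/M^2$ once $M\delta^2\ge C\log M$. For $N=M^\theta$ with $0<\theta<2$, KM therefore works at distance $d\asymp(\log M/M)^{1/2}$. Every Euclidean algorithm needs $d\gtrsim(\log M)^{1/4}M^{-\theta/4}$. This proves the suboptimality suggested in [1], with a polynomial gap.

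Theorem 2 shows where that conclusion ends. The bound of [1, Prop. 1] tends to the same positive constant on both sides of our threshold, since $\operatorname{tr}(\Sigma_+\Sigma_-)/\operatorname{tr}(\Sigma_+^2)\to1$. Unreliable individual comparisons thus do not prevent correct clustering.

## Appendix A. Proofs of Theorems 1 and 2

Conditions (2) and (3) with $0<\kappa<\infty$ imply
$$\delta\to0,\qquad M\delta^2\to\infty,\qquad n\delta^4\to\infty\tag{4}$$
for every sample size $n$ used below. For $n$ labeled observations, put
$$\gamma_n=\frac{n\delta^2}M,\qquad W_i=z_i\Psi_i-\delta T,\qquad Y=\frac{\sum_iz_i\Psi_i}{\sqrt{nM}}=\sqrt{\gamma_n}\,T+\frac{\sum_iW_i}{\sqrt{nM}}.$$
The $W_i$ are independent and centered. Diagonalizing a Gaussian quadratic form gives, for symmetric $B$,
$$\mathbb E\langle W_i,B\rangle^2\le C\|B\|_F^2,\qquad
\log\mathbb E e^{\langle W_i,B\rangle}\le(1+C\delta+C\|B\|)\|B\|_F^2,\tag{5}$$
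where the second bound requires $\|B\|\le1/8$.

In the *rotated model*, $T$ is replaced in (1) by $U=OTO^\top$, with $O$ Haar distributed on $SO(M)$. The joint law of the labels and the Gram matrix is unchanged. Let $D_n$ consist of $n$ labeled observations from this model, and set $\hat U_n=\mathbb E[U\mid D_n]$. The lower bound rests on the following result, proved in Appendix B.

**Theorem 3.** *Assume (4) and $\gamma_n\to\gamma$. If $0<\gamma\le\infty$, then $\|\hat U_n\|_F^2\le(\rho(\gamma)+o_P(1))M$. If $\gamma=0$, then $\|\hat U_n\|_F^2\le(1+o_P(1))\gamma_nM$ and $\mathbb E\|\hat U_n\|_F^2\le C\gamma_nM$.*

We also need two lemmas, proved in Appendix C. In a tracial $W^*$-probability space with trace $\tau$, let $a$ have law $\mu$ and let $w$ be a standard semicircular element free from $a$. For $0<\gamma<\infty$, the element $y=\sqrt\gamma\,a+w$ has density $\nu=\nu_\gamma$. Let $\xi(y)$ be the $L^2(\tau)$-projection of $a$ onto the functions of $y$. Let $\omega$ be the positive measure on $\mathbb R^2$ with
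$$\int g(u)h(v)\,d\omega=\tau\big(ag(y)ah(y)\big).$$
Its marginals are at most $b^2\nu$.

**Lemma 1.** *We have $\int\xi^2\nu=\omega\{u=v\}=\rho(\gamma)$. For $h\in C^1(\mathbb R)$,*
$$\sqrt\gamma\int h\xi\nu=\int uh(u)\nu(u)\,du-\iint\frac{h(u)-h(v)}{u-v}\nu(u)\nu(v)\,du\,dv.$$

**Lemma 2.** *Assume (4), and let $\Delta=\max_{u,v\in[-1,1]^n}\big|\sum_{i\ne j}u_iv_j\langle W_i,W_j\rangle\big|$.*

*(a) $\Delta=o_P(n^2\delta^2M)$ and $\sum_i|\langle W_i,T\rangle|=o_P(n\delta M)$.*

*If also $\gamma_n\to\gamma<\infty$, the following hold.*

*(b) Uniformly over $u\in[-1,1]^n$, $\ \|\sum_iu_iW_i\|_F^2=M^2(\|u\|_2^2+o_P(n))$.*

*(c) W.h.p., $\|Y\|\le C(1+\sqrt{M/n})$ and $\|\sum_ix_ix_i^\top\|\le C(n+M)$.*

*(d) Suppose $\gamma>0$, and let $g,h$ be continuous functions or indicators of intervals. Then, in probability,*
$$\frac{\operatorname{tr}g(Y)}M\to\int g\nu,\qquad \frac{\operatorname{tr}Tg(Y)}M\to\int g\xi\nu,\qquad \frac{\operatorname{tr}Tg(Y)Th(Y)}M\to\int g(u)h(v)\,d\omega.$$

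By conjugation, Lemma 2 also holds in the rotated model with $U$ in place of $T$.

### Proof of Theorem 1

*Reductions.* Put $\eta=1/\log N$. For independent standard normal vectors $g_i$, the vectors $(x_i+\sqrt\eta\,g_i)/\sqrt{1+\eta}$ follow (1) with parameter $\delta/(1+\eta)$. Multiplying $\delta$ by $1+\eta$ changes neither $\gamma$ nor $\kappa$. It therefore suffices to treat arbitrary algorithms that see $x_i+\sqrt\eta\,g_i$ in the rotated model.

Fix an integer $k$ and put $\ell=\lfloor N/\log^4N\rfloor$. Call the last $k\ell$ observations the *pool*, and divide it into $k$ groups of size $\ell$. Reveal $(z_i,x_i)$ for all other observations. Add further labeled observations until the revealed set is $D_n$, for an $n\ge N$ chosen next. Since some labels are known, a correct partition determines all labels. We show that no rule finds all labels in the pool with probability above $2^{-k}+o(1)$. As $k$ is arbitrary, this proves the theorem.

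The sequence $\hat U_n$ is a martingale. For $n'=N+k\ell\lceil\log^3N\rceil$, we have $n'/N\to1$ and $\delta^2\mathbb E\|\hat U_{n'}\|_F^2\le C\log N$. This follows from Theorem 3 if $\gamma=0$, and from $\|\hat U_{n'}\|_F^2\le M$ otherwise. By orthogonality of increments, some deterministic $n\in[N,n']$ satisfies
$$\delta^2\,\mathbb E\|\hat U_{n+k\ell}-\hat U_n\|_F^2\le C/\log^2N.\tag{6}$$
Fix $\kappa<\kappa_1<\kappa_2<1$. By Theorem 3, the event $\mathcal G=\{\delta^2\|\hat U_n\|_F^2\le4\kappa_1\log N\}$ holds w.h.p.

*Planting is undetectable.* Put $H_z=(I+z\delta\hat U_n)^{-1/2}$. In each group choose a uniformly random index $i$ and replace $x_i$ by $H_{z_i}x_i$. We claim that this changes the joint law of $U$, $D_n$ and the labeled pool by $o(1)$ in total variation.

Condition on $U$ and $D_n$, on the event $\mathcal G$. Let $P$ and $Q$ be the laws of an unmodified and a modified labeled observation, and let $\Lambda=dQ/dP$. Under $Q$, given the label $z$,
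$$\log\Lambda\sim\frac12\sum_u\big(e_u\chi_u^2-\log(1+e_u)\big).$$
Here the $\chi_u$ are independent standard normal variables, and the $e_u$ are the eigenvalues of $\Sigma^{-1/2}H_z\Sigma H_z\Sigma^{-1/2}-I$, with $\Sigma=I+z\delta U$. From
$$H_z\Sigma H_z-\Sigma=(H_z-I)\Sigma H_z+\Sigma(H_z-I)$$
we get $\max_u|e_u|\le C\delta$ and $\sum_ue_u^2\le(1+C\delta)\delta^2\|\hat U_n\|_F^2$. Hence $\log\Lambda$ has mean at most $(1+C\delta)\kappa_1\log N$ and variance $O(\log N)$. Chebyshev's inequality gives $Q(\Lambda>N^{\kappa_2})=O(1/\log N)$.

A modified group has density $\ell^{-1}\sum_i\Lambda(z_i,x_i)$ with respect to $P^{\otimes\ell}$. Truncate $\Lambda$ at $N^{\kappa_2}$, and note that the truncated variable has second moment at most $N^{\kappa_2}$ under $P$. This gives
$$\mathbb E_P\Big|\frac1\ell\sum_i\Lambda(z_i,x_i)-1\Big|\le2Q(\Lambda>N^{\kappa_2})+\sqrt{N^{\kappa_2}/\ell}\to0.$$
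Summing over the $k$ groups proves the claim.

*The planted labels cannot be guessed.* Work with the modified pool. Let $\mathcal F$ be generated by $D_n$, the chosen indices, and all unmodified labeled observations in the pool. The vector $z^*$ of the $k$ planted labels is uniform and independent of $(\mathcal F,U)$. Stack the modified observations into $X\in\mathbb R^{kM}$. Given $(\mathcal F,z^*,U)$, it is centered Gaussian with covariance $\Gamma$, where $\Gamma-I$ is block diagonal with blocks
$$z_j^*\,\delta\,H_{z_j^*}(U-\hat U_n)H_{z_j^*}.$$

We use the following inequality [16, Prop. 3.1]. If $X$ is centered and $\mathbb E[X^\top\nabla\psi(X)]=\mathbb E\langle S(X),\nabla^2\psi(X)\rangle$ for all smooth test functions $\psi$, then the quadratic Wasserstein distance satisfies
$$\mathcal W_2^2\big(\operatorname{law}(X),\mathcal N(0,I)\big)\le\mathbb E\|S(X)-I\|_F^2.$$
By Gaussian integration by parts, the hypothesis holds conditionally on $(\mathcal F,z^*)$ with $S=\mathbb E[\Gamma\mid\mathcal F,z^*,X]$.

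The matrices $H_\pm$ are invertible and $\mathcal F$-measurable. Thus $(\mathcal F,z^*,X)$ is equivalent to the $n+k\ell$ original labeled observations together with the independent chosen indices. Consequently $\mathbb E[U\mid\mathcal F,z^*,X]=\hat U_{n+k\ell}$, and (6) gives
$$\mathbb E\,\mathcal W_2^2\big(\operatorname{law}(X\mid\mathcal F,z^*),\mathcal N(0,I)\big)\le Ck/\log^2N.$$
The algorithm sees only $X+\sqrt\eta\,g$. The total variation distance between $\mathcal N(u,\eta I)$ and $\mathcal N(v,\eta I)$ is at most $\|u-v\|_2/\sqrt\eta$. At a cost of $O(\sqrt{k/\log N})$ in total variation, we may therefore replace $X+\sqrt\eta\,g$ by a Gaussian vector independent of $(\mathcal F,z^*)$. Any guess of $z^*$ is then right with probability $2^{-k}$. ∎

### Proof of Theorem 2

*Initialization.* For feasible $Z$, put $Z'_{ij}=z_iz_jZ_{ij}$. The objective in Step 2 equals $\sum_{i\ne j}\langle\delta T+W_i,\delta T+W_j\rangle Z'_{ij}$. Grothendieck's inequality [17, Sec. 3.5] gives $|\sum_{i\ne j}\langle W_i,W_j\rangle Z'_{ij}|\le2\Delta$. By Lemma 2(a), the objective is therefore
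$$\delta^2\|T\|_F^2\sum_{i\ne j}Z'_{ij}+o_P(n^2\delta^2M),$$
uniformly in $Z$. Comparison with $Z=zz^\top$ shows that the maximizer has $\sum_{i,j}(1-Z'_{ij})=o_P(n^2)$. All summands are nonnegative, so $\tilde z$ agrees with $z$ or $-z$ outside $o_P(n)$ indices.

Negating $\tilde z$ negates $A$, through the symmetry $h\mapsto-h(-\,\cdot)$ of Step 3. We may thus assume agreement with $z$. For the training size in the theorem, $\gamma_n$ tends to a finite limit $\gamma'$, equal to $(1-1/J)\gamma$ or to $J$. Lemma 2(b), applied to the indicator of the wrong labels, gives $\|\tilde Y-Y\|_F=o_P(\sqrt M)$.

*Classification.* An observation $i$ in the fold is independent of the training set. Suppose $\langle A,T\rangle>0$, and put $B=\delta\langle A,T\rangle A/(2\|A\|_F^2)$. If $\|B\|\to0$, then (5) and Markov's inequality give
$$\mathbb P\big(z_i\langle A,\Psi_i\rangle\le0\mid A\big)\le\exp\Big(-(1-o(1))\frac{\delta^2\langle A,T\rangle^2}{4\|A\|_F^2}\Big).\tag{7}$$

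If $\gamma=0$, then $A=\tilde Y$. Lemma 2(a,b) gives $\langle A,T\rangle=(1+o_P(1))\sqrt{\gamma_n}M$ and $\|A\|_F^2=(1+o_P(1))M$. Since $\|\sum_i\tilde z_i\Psi_i\|\le\|\sum_ix_ix_i^\top\|+n$, Lemma 2(c) gives $\|B\|=O_P(\gamma_n+\delta^2)$. The exponent in (7) is $(1+o_P(1))n\delta^4/4$.

If $\gamma>0$, the Hoffman–Wielandt inequality and Lemma 2(c,d) show that the eigenvalue distribution of $\tilde Y$ tends to $\nu=\nu_{\gamma'}$ in $\mathcal W_2$, in probability. By Lemma 1,
$$\mathcal R(h)\to\int(h-\sqrt{\gamma'}\xi)^2\nu-\gamma'\rho(\gamma'),$$
uniformly over the bounded finite-dimensional class of Step 3. These classes increase with $K$, and their union is dense in $L^2(\nu)$. For large $K$, the minimizer is therefore w.h.p. as close to $\sqrt{\gamma'}\xi$ in $L^2(\nu)$ as we wish.

Now use $\|h(\tilde Y)-h(Y)\|_F\le\operatorname{Lip}(h)\|\tilde Y-Y\|_F$ and Lemma 2(d). For any $\varepsilon>0$ and large enough $K$, w.h.p. we have $\langle A,T\rangle>0$, $\|B\|=O(\delta)$ and
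$$\langle A,T\rangle^2/\|A\|_F^2\ge(\rho(\gamma')-\varepsilon)M.$$
The function $\rho$ is lower semicontinuous, being the supremum of $2\tau(ah(y))-\tau(h(y)^2)$ over polynomials $h$. Also, $\rho(J)\to1$ by Proposition 1. Hence $\rho(\gamma')\ge\rho(\gamma)-\varepsilon$ for large $J$.

In every case we can thus choose $J$, and then $K$, so that w.h.p. the bound (7) is at most $N^{-\kappa'}$ for some $\kappa'>1$. By a union bound, each fold is labeled correctly up to a common sign. The initialization argument, which used only Lemma 2(a), also applies to all $N$ observations. Step 5 therefore aligns these signs w.h.p. ∎

## Appendix B. Proof of Theorem 3

The case $\gamma=\infty$ follows from $\|U\|_F^2\le M$. Assume $\gamma<\infty$.

*An identity for the posterior mean.* The posterior $\pi$ of $O$ has density proportional to $e^F$ with respect to Haar measure, where $F$ is the log-likelihood. Write
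$$(I+z\delta U)^{-1}=I-z\delta U+\delta^2V_z,\qquad V_z=U^2(I+z\delta U)^{-1}.$$
Traces and determinants of functions of $U$ do not depend on $O$. With $S_z=\sum_{i:z_i=z}\Psi_i$, we may therefore take
$$F=\frac{M\sqrt{\gamma_n}}2\langle Y,U\rangle-\frac{\delta^2}2\sum_{z=\pm1}\langle S_z,V_z\rangle.$$
For skew-symmetric $\Omega$, let $\partial_\Omega$ denote differentiation along $O\mapsto e^{s\Omega}O$ at $s=0$. Then $\partial_\Omega U=[\Omega,U]$ and
$$\partial_\Omega F=\frac{M\sqrt{\gamma_n}}2\big\langle\Omega,[Y,U]+\Xi\big\rangle,\qquad \Xi=-\frac\delta{\sqrt{nM}}\sum_z[S_z,V_z].$$
We have $\mathbb E\|S_z\|_F^2\le n^2\delta^2M+CnM^2\le CnM^2$. Hence $\|\Xi\|_F\le\epsilon_n$ for a $D_n$-measurable variable $\epsilon_n$ with $\mathbb E\epsilon_n^2\le C\delta^2M$.

Let $I=\sum_jP_j$ be a $D_n$-measurable decomposition into orthogonal projections of ranks $m_j$. Choose an adapted orthonormal basis $(q_u)$. Let $\Omega$ range over the matrices $(q_uq_v^\top-q_vq_u^\top)/\sqrt2$ with $u<v$ in the same block. For symmetric $X$, the sums over block $j$ are
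$$\sum\Omega^2=-\frac{m_j-1}2P_j,\qquad\sum\Omega X\Omega=\frac12\big(P_jXP_j-\operatorname{tr}(P_jX)P_j\big).$$
The operator $\mathcal LX=-\sum_\Omega[\Omega,[\Omega,X]]$ on symmetric matrices therefore acts as follows:

- it annihilates each $P_j$;
- it multiplies the traceless part of diagonal block $j$ by $m_j$;
- it multiplies the off-diagonal block $(j,l)$ by $(m_j+m_l-2)/2$.

Haar invariance gives $\int\partial_\Omega([\Omega,U]e^F)\,dO=0$. Summing over $\Omega$ and writing $\mathcal PX=\sum_jP_jXP_j$, we obtain
$$\mathcal L\hat U_n=\frac{M\sqrt{\gamma_n}}2\,\mathbb E_\pi\Big(\big[\mathcal P([Y,U]+\Xi),\,U\big]\Big).\tag{8}$$

*The case $\gamma=0$.* Use a single block. Since $\hat U_n$ is traceless, (8) becomes
$$\hat U_n=\frac{\sqrt{\gamma_n}}2\,\mathbb E_\pi\big(G(U)+[\Xi,U]\big),\qquad G(U)=YU^2-2UYU+U^2Y.$$
Thus $\|\hat U_n\|_F\le C\sqrt{\gamma_n}(\|Y\|_F+\epsilon_n)$. As $\mathbb E\|Y\|_F^2\le CM$, this gives the expectation bound.

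For the sharp bound, hold $Y$ fixed and compare $\pi$ with Haar measure. Under Haar measure, $U$ is isotropic in the space of traceless symmetric matrices:
$$\mathbb E\,U_{ij}U_{kl}=c\Big(I_{ik}I_{jl}+I_{il}I_{jk}-\frac2MI_{ij}I_{kl}\Big),\qquad c=\frac{\|T\|_F^2}{(M+2)(M-1)}.$$
The Haar mean of $G(U)$ is therefore $2\big(\|T\|_F^2/M-c(1-2/M)\big)$ times the traceless part of $Y$. Its Frobenius norm is at most $2\|Y\|_F$.

A function $\psi$ on $SO(M)$ that is 1-Lipschitz in Frobenius norm satisfies $\log\mathbb Ee^{s(\psi-\mathbb E\psi)}\le Cs^2/M$ under Haar measure [18, Ch. 5]. By the variational formula for relative entropy,
$$|\mathbb E_\pi\psi-\mathbb E_{\rm Haar}\psi|\le C\sqrt{\mathrm{KL}(\pi\|\mathrm{Haar})/M}.$$
The mean of this relative entropy is the mutual information between $O$ and $D_n$. Comparing each observation with $\mathcal N(0,I)$ bounds it by $Cn\delta^2M=C\gamma_nM^2$.

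For $\|B\|_F=1$, the function $\langle B,G(U)\rangle$ is $C\|Y\|$-Lipschitz in $O$. Taking the supremum over $B$ and using Lemma 2(c),
$$\|\mathbb E_\pi G-\mathbb E_{\rm Haar}G\|_F=O_P\big((\sqrt{\gamma_n}+\delta)\sqrt M\big)=o_P(\sqrt M).$$
Hence $\|\hat U_n\|_F\le\sqrt{\gamma_n}(\|Y\|_F+o_P(\sqrt M))$. Lemma 2(b) gives $\|Y\|_F^2=(1+o_P(1))M$, which completes this case.

*The case $0<\gamma<\infty$.* Choose $C_0$ so that $(-C_0,C_0)$ contains the support of $\nu$ and, w.h.p., the spectrum of $Y$. For $k$ a power of two, divide this interval into consecutive intervals $I_1,\dots,I_k$ of $\nu$-mass $1/k$, nested as $k$ doubles. Put $\Pi_j=1_{I_j}(Y)$. By Lemma 2(d), $\operatorname{tr}\Pi_j/M\to1/k$ and
$$\frac1M\sum_j\frac{(\operatorname{tr}\Pi_jU)^2}{\operatorname{tr}\Pi_j}\to\rho_k:=k\sum_j\Big(\int_{I_j}\xi\nu\Big)^2,\qquad
\frac1M\sum_j\|\Pi_jU\Pi_j\|_F^2\to\omega_k:=\sum_j\omega(I_j\times I_j),$$
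all in probability. As $k\to\infty$, martingale convergence gives $\rho_k\uparrow\int\xi^2\nu$. The sets $\bigcup_jI_j\times I_j$ decrease to the diagonal up to an $\omega$-null set, because the marginals of $\omega$ are at most $b^2\nu$. So Lemma 1 gives $\rho_k\le\rho(\gamma)$ and $\omega_k-\rho_k\to0$.

Let $\Theta^2$ be the total squared Frobenius norm of the traceless parts of the blocks $\Pi_jU\Pi_j$. Then $\Theta^2/M\to\omega_k-\rho_k$ in probability.

Fix $R>0$, and call $I_j$ *narrow* if its length is at most $R/k$. The other intervals have total mass at most $2C_0/R$. Let $\Pi_0$ be the sum of their projections. Apply (8) with one block for each narrow interval and with the range of $\Pi_0$ split into one-dimensional blocks.

W.h.p., all nonzero eigenvalues of $\mathcal L$ are at least $M/(4k)$. Its kernel is spanned by the narrow $\Pi_j$ and the symmetric matrices $\Pi_0X\Pi_0$. If $\mathcal Q$ is the orthogonal projection onto this kernel, then
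$$\|\mathcal QU\|_F^2/M\le\rho(\gamma)+2C_0b^2/R+o_P(1).$$

In an eigenbasis of $Y$, the entries of $[Y,U]$ are $U_{uv}$ times a difference of eigenvalues. Hence $\|\mathcal P[Y,U]\|_F\le(R/k)\Theta$, and (8) yields
$$\|\hat U_n-\mathcal Q\hat U_n\|_F\le4b\sqrt{\gamma_n}\,\big(R\,\mathbb E_\pi\Theta+k\epsilon_n\big).$$
Also, $\|\mathcal Q\hat U_n\|_F\le\mathbb E_\pi\|\mathcal QU\|_F$. The variables $\Theta/\sqrt M$ and $\|\mathcal QU\|_F/\sqrt M$ are bounded by one, so their upper bounds in probability pass to their conditional expectations. Therefore
$$\frac{\|\hat U_n\|_F}{\sqrt M}\le\sqrt{\rho(\gamma)+2C_0b^2/R}+4bR\sqrt{\gamma(\omega_k-\rho_k)}+o_P(1).$$
Choosing $R$ large and then $k$ large completes the proof. ∎

## Appendix C. Proofs of Lemmas 1 and 2 and Proposition 1

### Proof of Lemma 1

We use two published facts.

- By Biane [19], the transform $m(\zeta)=\tau((y-\zeta)^{-1})$ extends continuously to the closed upper half-plane, with $|m|\le1$. On the real line, $\nu=\operatorname{Im}m/\pi$.
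- By Voiculescu [15], $\tau(wP)=(\tau\otimes\tau)(\partial P)$ for polynomials $P$ in $a,w$. Here $\partial$ is the derivation with $\partial a=0$ and $\partial w=1\otimes1$.

Apply the second fact to $P=h(y)$ and use $\sqrt\gamma\,a=y-w$. This gives the last assertion of the lemma for polynomials, and for $h\in C^1$ by approximation.

The same fact applies to products with resolvents $r_\zeta=(y-\zeta)^{-1}$, by power series and analytic continuation. We have $\partial r_\zeta=-r_\zeta\otimes r_\zeta$. For $\zeta=s+\mathrm i\eta$, this gives $\tau(wr_\zeta)=-m^2$ and
$$\tau(wr_\zeta wr_{\bar\zeta})=|m|^2-2(\operatorname{Re}m)\,\tau(wr_{\bar\zeta}r_\zeta)=|m|^2+\frac{4(\operatorname{Re}m)^2\operatorname{Im}m}\eta.\tag{9}$$
By Stieltjes inversion of the first identity, the projection of $w$ onto functions of $y$ is $\mathcal J(y)$, with $\mathcal J=-2\operatorname{Re}m$. Its squared norm is
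$$\Phi=\frac4\pi\int(\operatorname{Re}m)^2\operatorname{Im}m\,ds=\frac{4\pi^2}3\int\nu^3.$$
The second equality is the imaginary part of $\int m(s)^3\,ds=0$, which holds by Cauchy's theorem.

Define $\omega_w$ like $\omega$, with $w$ in place of $a$. These are the joint spectral measures of left and right multiplication by $y$, at the vectors $w$ and $a$ of $L^2(\tau)$. Their diagonal masses are thus the squared norms of the projections of $w$ and $a$ onto the elements commuting with $y$.

Multiply (9) by $\eta/\pi$ and integrate over $s$. The left side becomes
$$\int\frac{2\mathrm i\eta}{v-u+2\mathrm i\eta}\,d\omega_w(u,v),$$
which tends to $\omega_w\{u=v\}$ as $\eta\downarrow0$. The right side tends to $\Phi$ by dominated convergence, since $|m|\le C/(1+|s|)$.

The projections of $w$ onto the commutant of $y$ and onto its subspace of functions of $y$ thus have equal norms, so they coincide. The same then holds for $a=(y-w)/\sqrt\gamma$. Using $\tau(y^2)=1+\gamma$ and $\tau(y\mathcal J(y))=\tau(yw)=1$, we conclude that
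$$\omega\{u=v\}=\int\xi^2\nu=\frac{\tau\big((y-\mathcal J(y))^2\big)}\gamma=\frac{\gamma-1+\Phi}\gamma=\rho(\gamma).\qquad∎$$

### Proof of Proposition 1

Projecting $a$ onto multiples of $y$ gives $\rho\ge\tau(ay)^2/\tau(y^2)=\gamma/(1+\gamma)$. Equality forces $\mathcal J(y)=y/(1+\gamma)$, and hence $(1+\gamma)m^2+\zeta m+1=0$. Then $y$ is semicircular, and so is $a$, by additivity of free cumulants.

If $\rho=1$, then $a$ is a function of $y$ and commutes with $w$. This is impossible, since freeness gives $\tau(awaw)=0$ and $\tau(a^2w^2)=1$. ∎

### Proof of Lemma 2

Since $x_i^\top x_i/M\to1$ in $L^2$ and $\|\Sigma_z\|_F=O(\sqrt M)$, we have $\|W_i\|_F^2/M^2\to1$ in $L^1$.

(a) For a uniformly random subset $\mathcal I$ of the indices, $\sum_{i\ne j}=4\,\mathbb E_{\mathcal I}\sum_{i\in\mathcal I,\,j\notin\mathcal I}$. Condition on $\mathcal I$ and on the $W_j$ with $j\notin\mathcal I$, and put $B_v=\sum_{j\notin\mathcal I}v_jW_j$. The maximum over $u,v$ is attained at one of at most $4^n$ pairs of sign vectors. Applying (5) to $\pm B_v/(8\max_{v'}\|B_{v'}\|_F)$ and summing the moment generating functions over these pairs gives
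$$\mathbb E\max_{u,v}\sum_{i\in\mathcal I}u_i\langle W_i,B_v\rangle\le Cn\max_v\|B_v\|_F.$$
Also, $\|B_v\|_F^2\le\sum_j\|W_j\|_F^2+\Delta$. Hence $\mathbb E\Delta\le Cn\sqrt{nM^2+\mathbb E\Delta}$, and so
$$\mathbb E\Delta\le C(n^{3/2}M+n^2)=o(n^2\delta^2M)$$
by (4). The second assertion follows from $\mathbb E|\langle W_i,T\rangle|\le C\sqrt M=o(\delta M)$.

(b) The squared norm differs from $\sum_iu_i^2\|W_i\|_F^2$ by at most $\Delta=o_P(\gamma_nnM^2)$. The claim follows from the $L^1$ convergence above.

(c) Write $x_i=\Sigma_{z_i}^{1/2}g_i$ and $Z_\pm=(nM)^{-1/2}\sum_{i:z_i=\pm1}(g_ig_i^\top-I)$. Then
$$Y=\sqrt{\gamma_n}\,T+\Sigma_+^{1/2}Z_+\Sigma_+^{1/2}-\Sigma_-^{1/2}Z_-\Sigma_-^{1/2}.$$
Both claims follow from the bound $\|\sum_{i\le n'}(g_ig_i^\top-I)\|\le C(M+\sqrt{n'M})$, which holds with probability at least $1-2e^{-M}$ [17, Sec. 4.6].

(d) Here $n/M\to\infty$, so $\|Z_\pm\|\le C$ w.h.p. and $\|Y-\sqrt\gamma\,T-Z_++Z_-\|=o_P(1)$. By Bai and Yin [20], the eigenvalue distributions of $Z_\pm$ tend to the semicircle law of variance $1/2$.

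Given the labels, $Z_+$ and $Z_-$ are independent and orthogonally invariant. Such matrices, when bounded in norm with convergent eigenvalue distributions, are asymptotically free from each other and from a deterministic matrix with the same two properties [21]. Thus all normalized mixed moments of $(T,Y)$ converge in probability to those of $(a,y)$.

The three expressions in (d) are integrals against measures with bounded support. These measures are positive once $bI$ is added to $T$ in the second expression, so they converge weakly. Their limits give no mass to boundaries of intervals or rectangles, which proves (d). ∎

## References

[1] M. Tschannen and H. Bölcskei, "Robust nonparametric nearest neighbor random process clustering," *IEEE Trans. Signal Process.*, 2017; arXiv:1612.01103.

[2] R. Heckel and H. Bölcskei, "Robust subspace clustering via thresholding," *IEEE Trans. Inf. Theory*, 2015.

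[3] M. Ndaoud, "Sharp optimal recovery in the two component Gaussian mixture model," *Ann. Statist.*, 2022.

[4] R. Couillet and F. Benaych-Georges, "Kernel spectral clustering of large dimensional data," *Electron. J. Stat.*, 2016.

[5] D. Cohen-Steiner and A. C. de Vitis, "Spectral properties of radial kernels and clustering in high dimensions," arXiv:1906.10583.

[6] S. Bubeck, J. Ding, R. Eldan, and M. Rácz, "Testing for high-dimensional geometry in random graphs," *Random Structures Algorithms*, 2016.

[7] M. Xu, V. Jog, and P.-L. Loh, "Optimal rates for community estimation in the weighted stochastic block model," *Ann. Statist.*, 2020.

[8] J. Bun, R. Allez, J.-P. Bouchaud, and M. Potters, "Rotational invariant estimator for general noisy matrices," *IEEE Trans. Inf. Theory*, 2016.

[9] A. Maillard, F. Krzakala, M. Mézard, and L. Zdeborová, "Perturbative construction of mean-field equations in extensive-rank matrix factorization and denoising," *J. Stat. Mech.*, 2022.

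[10] F. Pourkamali, J. Barbier, and N. Macris, "Matrix inference in growing rank regimes," arXiv:2306.01412.

[11] Y. Xu, A. Maillard, L. Zdeborová, and F. Krzakala, "Fundamental limits of matrix sensing: Exact asymptotics, universality, and applications," arXiv:2503.14121.

[12] "Matching Gaussian databases with unknown geometry: From database alignment to graph alignment," arXiv:2612.35029.

[13] O. Guédon and R. Vershynin, "Community detection in sparse networks via Grothendieck's inequality," *Probab. Theory Related Fields*, 2016.

[14] G. Semerjian, "Matrix denoising: Bayes-optimal estimators via low-degree polynomials," *J. Stat. Phys.*, 2024.

[15] D. Voiculescu, "The analogues of entropy and of Fisher's information measure in free probability theory, V," *Invent. Math.*, 1998.

[16] M. Ledoux, I. Nourdin, and G. Peccati, "Stein's method, logarithmic Sobolev and transport inequalities," *Geom. Funct. Anal.*, 2015.

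[17] R. Vershynin, *High-Dimensional Probability*, Cambridge Univ. Press, 2018.

[18] E. Meckes, *The Random Matrix Theory of the Classical Compact Groups*, Cambridge Univ. Press, 2019.

[19] P. Biane, "On the free convolution with a semi-circular distribution," *Indiana Univ. Math. J.*, 1997.

[20] Z. D. Bai and Y. Q. Yin, "Convergence to the semicircle law," *Ann. Probab.*, 1988.

[21] B. Collins and P. Śniady, "Integration with respect to the Haar measure on unitary, orthogonal and symplectic group," *Comm. Math. Phys.*, 2006.
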